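# Censored quantile correlation screening: dimension-free bounds and rate optimality for every sub-Gaussian design of polynomial dimension

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the sure screening property of censored quantile correlation screening (cQC-SIS) with $n$ subjects and $p$ standardized covariates. The survival time is continuous, censoring is independent, and the quantile levels are spread over a range inside the follow-up period. Up to constants and a dimension-free term, the uniform error of the square root of the screening index is shown to obey the same tail bound as the largest sample mean of the covariates. A converse also holds. For sub-Gaussian covariates, cQC-SIS therefore works at signal level $w^2/n$, where $w$ is the Gaussian width of the design. Here $w^2$ is at most of order $\log p$ and may stay bounded as $p$ grows. For each such design with $\log p\le n/\log n$, no method that retains strong signals and discards weak ones can improve this level by more than a factor of order $\ell^2$, where $\ell=\log(e+\log p/\log n)$. When $\ell$ is large, there are Gaussian designs on which a joint method beats all marginal methods by a factor of order $(\ell/\log\ell)^2$. Hence, in this range of $p$, cQC-SIS is rate optimal for all Gaussian designs if and only if $p$ grows at most polynomially in $n$.

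**KEYWORDS** Censored quantile correlation; Gaussian width; minimax lower bound; right censored data; sure screening property

## 1. Introduction

Survival studies in genomics and imaging record far more covariates than subjects, and these covariates are often strongly correlated. Since Fan and Lv (2008), a common first step has been to discard the covariates whose marginal association with the response is small. This step is justified by the sure screening property, under which all active covariates are retained with high probability provided that their marginal signals are strong enough.

Many such procedures are available for right censored data. Zhao and Li (2012) treated the Cox model, and Gorst-Rasmussen and Scheike (2013) treated single-index hazard models. Model-free indices were built from Kendall's tau by Song et al. (2014), from conditional quantiles by Wu and Yin (2015), and from distance correlation by Chen, Chen, and Wang (2018). Liu and Chen (2020) introduced cQC-SIS, which adapts quantile correlation (Li, Li, and Tsai 2015) to censoring by redistribution of mass (Portnoy 2003). For bounded covariates, and under model and density conditions, their Theorem 2 handles signals of order $n^{-\kappa}$, $\kappa<1/2$, with error probability $O\{np\exp(-c'n^{1-2\kappa})\}$. The recent result of Chen, Peng, and Zhou (2026) for a Chatterjee-type index has the same exponent. For complete data with monotone marginal effects, Klusowski and Tian (2020) reached squared signals of order $\log n\log(np)/n$. In all these guarantees the dimension enters through $\log p$, however strongly the covariates are correlated.

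Finer measures of dimension are known in mean estimation. Lugosi and Mendelson (2019) gave entropy lower bounds for general norms, and Depersin and Lecué (2021) showed that the Gaussian width is the minimax complexity for an unrestricted Gaussian mean. Bartl and Mendelson (2025) constructed uniform mean estimators by chaining, and Biau (2026) used the squared width as an effective dimension for selection bias. The width lower bound does not transfer to screening, because the vector of marginal correlations is confined to a bounded ellipsoid. Our Theorem 5 shows that it can in fact fail there.

In this article we analyze screening one covariate distribution at a time, assuming independent censoring and adequate follow-up. First, for arbitrary standardized covariates, we reduce the error of cQC-SIS to the error of the covariate sample means, with a converse. Second, for every sub-Gaussian design with $\log p\le n/\log n$, we show that cQC-SIS attains the best possible signal level within a factor of order $\ell^2$, which is bounded when $p$ is polynomial in $n$. Third, we show that for Gaussian designs this factor cannot be reduced below order $(\ell/\log\ell)^2$, by cQC-SIS or by any other marginal rule.

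Section 2 describes the procedure and states the theorems. Section 3 works out three examples, and Section 4 contains a discussion. The proofs are in the appendix.

## 2. Censored quantile correlation based screening and its optimality

Let $T$ and $C$ be the survival and censoring times, $Y=T\wedge C$, $\delta=I(T\le C)$ and $X=(X_1,\ldots,X_p)^\top$. We observe $n\ge3$ independent copies of $(Y,\delta,X)$. As in Liu and Chen (2020), we take $EX_k=0$ and $\mathrm{Var}(X_k)=1$. Write $\Sigma=\mathrm{cov}(X)$, and let $\bar X$ be the sample mean vector. Let $F$ and $Q_\tau$ be the distribution function and $\tau$th quantile of $T$, and let $\hat F$ be the Kaplan–Meier estimator. The active set $\mathcal M$, of size $q$, indexes the covariates on which the law of $T$ given $X$ depends.

For $u\in[0,1]$, with $0/0=0$, define
$$\psi_\tau(u,1)=\tau-I(u<\tau),\qquad \psi_\tau(u,0)=\tau-\frac{(\tau-u)_+}{1-u}.$$
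Since $y<Q_\tau$ exactly when $F(y)<\tau$, the weight-adjusted score of Liu and Chen (2020) is $\phi_\tau=\psi_\tau(F(Y),\delta)$. Its estimate is $\hat\phi_\tau=\psi_\tau(\hat F(Y),\delta)$. Let $\sigma_\tau^2=\mathrm{Var}(\phi_\tau)$, and let $\hat\sigma^2_\tau$ be the empirical variance of the sample values $\hat\phi_{\tau i}$. The censored quantile correlation and its estimate are
$$\rho_k(\tau)=\frac{E(\phi_\tau X_k)}{\sigma_\tau},\qquad \hat\rho_k(\tau)=\frac1{n\hat\sigma_\tau}\sum_{i=1}^n\hat\phi_{\tau i}X_{ik},$$
with $\hat\rho_k(\tau)=0$ if $\hat\sigma_\tau=0$. For a distribution $\nu$ of quantile levels, put
$$\omega_k=\int\rho_k^2\,d\nu,\qquad \hat\omega_k=\int\hat\rho_k^2\,d\nu .$$
If $\nu$ is uniform on $\tau_1,\ldots,\tau_n$, then $\hat\omega_k$ is the statistic of Liu and Chen (2020). They define $\omega_k$ with the uniform law on $(0,1)$, whereas we use the same levels in the index as in its estimate.

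Given a signal level $\lambda>0$, cQC-SIS selects $\hat{\mathcal M}=\{k:\hat\omega_k\ge\lambda/2\}$. With $\mathcal M_\lambda=\{k:\omega_k\ge\lambda\}$, the property of interest is
$$\mathcal M_\lambda\subset\hat{\mathcal M}\subset\mathcal M_{\lambda/4}.\tag{1}$$
The left inclusion gives sure screening whenever $\min_{k\in\mathcal M}\omega_k\ge\lambda$. The right inclusion rules out keeping everything, and gives the usual size bound $|\hat{\mathcal M}|\le4\lambda^{-1}\sum_k\omega_k$.

We use the following conditions, in which $0<\eta\le1/4$ and $\eta\le b\le1-2\eta$.

(C1) $F$ is continuous, $C$ is independent of $T$, and $P(C>Q_{b+\eta})\ge\eta$;

(C2) $\nu$ is supported on $[\eta,b]$, and $\nu(J)\le(|J|+1/n)/\eta$ for every interval $J$;

(C3) $E\exp(u^\top X)\le\exp(M^2u^\top\Sigma u/2)$ for all $u\in\mathbb R^p$.

The last part of (C1) is a standard follow-up condition. It is not listed by Liu and Chen (2020), but their estimator needs the Kaplan–Meier quantiles to exist. For small $\eta$, Condition (C2) covers both the uniform law and $n$ equally spaced levels on a fixed interval. Their variance condition also keeps the levels away from 0 and 1, since $\sigma_\tau^2\le\tau(1-\tau)$. Condition (C3) holds with $M=1$ for all Gaussian designs, and is not used in Theorems 1 and 2. No regression model, linearity condition or density for $T$ is assumed. Throughout, $K$ denotes a large enough constant depending only on $\eta$, and on $M$ when (C3) is in force. Its value may change between appearances.

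**Theorem 1.** *Under Conditions (C1) and (C2), for every $p$ and $0<t\le1$,*
$$P\Big(\max_{k}|\hat\omega_k^{1/2}-\omega_k^{1/2}|>t\Big)\le K\,P(\|\bar X\|_\infty>t/K)+Ke^{-nt^2/K}.\tag{2}$$
*For $0<\lambda\le1$, the probability that cQC-SIS violates (1) is at most the right side of (2) with $t=\sqrt\lambda/5$.*

For uniformly bounded covariates, Hoeffding's inequality and $\omega_k\le1$ turn (2) into the uniform bound of Liu and Chen (2020), without their factor $n$. If also $\min_{k\in\mathcal M}\omega_k\ge\lambda=2cn^{-\kappa}$, applying the theorem to the active covariates gives
$$P(\mathcal M\subset\hat{\mathcal M})\ge1-O\{q\exp(-c'n^{1-\kappa})\},\qquad0\le\kappa<1 .$$
Thus the exponent $1-2\kappa$ improves to $1-\kappa$. More importantly, $p$ enters (2) only through $\bar X$, and the next theorem shows that this term is necessary.

**Theorem 2.** *Under Conditions (C1) and (C2), let $X$ be independent of $(T,C)$, so that all $\omega_k=0$. For $n\ge K$ and $t\ge n^{-1/2}$,*
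$$P\Big(\max_k\hat\omega_k^{1/2}>t\Big)\ge K^{-1}P(\|\bar X\|_\infty>Kt).$$

Fix $\eta$ and a sequence of covariate laws, and let $t_n\le1$ with $nt_n^2\to\infty$. By Theorems 1 and 2, the uniform error in (2) is $o_P(t_n)$ for all responses satisfying (C1) if and only if $\|\bar X\|_\infty=o_P(t_n)$.

We next compare cQC-SIS with other methods. Write $X_k=v_k^\top Z$, where $Z$ is a linear function of $X$ with identity covariance and the $v_k$ are unit vectors. Let $g$ be a standard normal vector, and let $N(r)$ be the largest number of $v_k$'s whose pairwise distances exceed $r$. Define
$$w=E\max_k|v_k^\top g|,\qquad \underline w=\sup_{r>0}r\sqrt{\log N(r)},\qquad \ell=\log\Big(e+\frac{\log p}{\log n}\Big).$$
Both $w$ and $\underline w$ depend only on $\Sigma$, and $2/\pi\le w^2\le2\log(2p)$.

Fix the marginal laws of $X$, $T$ and $C$. Let $\mathcal P$ consist of all joint laws with these marginals under which $C$ is independent of $(X,T)$. A *rule* is any data-dependent set $\hat{\mathcal M}$. It may be randomized, and it may use $\lambda$ and the three marginal laws. It *succeeds at level $\lambda$* if (1) has probability at least $0.9$ under every law in $\mathcal P$. It is *marginal* if its decision on each $k$ uses the data only through $(X_{ik},Y_i,\delta_i)_{i\le n}$.

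**Theorem 3.** *Assume Conditions (C1) to (C3).*

*(a) For every $p$, if $Kw^2/n\le\lambda\le1$, then cQC-SIS satisfies (1) with probability at least $1-0.1e^{-n\lambda/K}$.*

*(b) If $\log p\le n/\log n$, then no rule succeeds at any level*
$$\lambda\le\frac{\max(1,\underline w,w/\ell)^2}{Kn}.$$

Part (b) holds for the given design, survival law and censoring law, even though the competing rule knows all three. cQC-SIS uses none of them. Against marginal rules, the factor $\ell$ can be removed in the following range.

**Theorem 4.** *Under Conditions (C1) and (C2), let $X\sim N(0,\Sigma)$ with $7\le w\le n^{1/4}/4$. Then no marginal rule succeeds at any level $\lambda\le w^2/(Kn)$.*

Against general rules it cannot be removed.

**Theorem 5.** *Under Conditions (C1) and (C2), let $\log p\le n/\log n$ and $\ell\ge K$. There is a $p\times p$ correlation matrix $\Sigma$ with $7\le w\le n^{1/4}/4$ such that, for $X\sim N(0,\Sigma)$, some rule succeeds at each level*
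$$\lambda\ge K\Big(\frac{\log\ell}{\ell}\Big)^2\frac{w^2}{n}.$$
*The rule uses $\Sigma$ and $\eta$, but not the laws of $T$ and $C$.*

For a Gaussian design, let $\lambda_{\rm all}$, $\lambda_{\rm mar}$ and $\lambda_{\rm cQC}$ be the infima of the levels at which some rule, some marginal rule and cQC-SIS succeed. Under (C1) and (C2), for $n\ge K$ and $\log p\le n/\log n$, Theorems 3 to 5 give
$$\frac1K\Big\{\frac{\ell}{\log(e\ell)}\Big\}^2\le\sup_\Sigma\frac{\lambda_{\rm mar}}{\lambda_{\rm all}}\le\sup_\Sigma\frac{\lambda_{\rm cQC}}{\lambda_{\rm all}}\le K\ell^2,\tag{3}$$
the first inequality being trivial for bounded $\ell$. Both suprema therefore stay bounded if and only if $\log p=O(\log n)$.

## 3. Examples

In this section $X$ is Gaussian, (C1) and (C2) hold, and $n$ is large. In the first two examples, $\log p\le n/\log n$.

**Example 1.** Let $\Sigma=(\varrho^{|j-k|})$ with $0\le\varrho<1$. From $|v_j-v_k|^2=2(1-\varrho^{|j-k|})$ we obtain $N(r)\le1+2p(1-\varrho)/r^2$ and $N(1)\ge p(1-\varrho)/2$. By Dudley's entropy bound (Vershynin 2018, Section 8.1), both $w^2$ and $\max(1,\underline w)^2$ have order $\log\{e+p(1-\varrho)\}$. The optimal level is thus of order $n^{-1}\log\{e+p(1-\varrho)\}$, and cQC-SIS attains it. The simulations of Liu and Chen (2020) use $\varrho=0.6$.

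**Example 2.** Let all correlations equal $1-\epsilon$, where $0<\epsilon\le1$. Then $w\le1+\{2\epsilon\log(2p)\}^{1/2}$ and $\underline w^2=2\epsilon\log p$. So cQC-SIS attains the optimal order $(1+\epsilon\log p)/n$. If $\log p=n^{1/2}$ and $\epsilon=n^{-1/2}$, this order is $n^{-1}$, whereas $\log p/n=n^{-1/2}$.

**Example 3.** Let the covariates be the pixel values of an image $X(s)$, $s\in[0,1]^d$, with $E\{X(s)-X(s')\}^2\le|s-s'|^{2\alpha}$ for some $\alpha>0$. By Dudley's bound, $w$ is bounded in terms of $d$ and $\alpha$. Theorem 3(a) then gives (1) with probability tending to one whenever $\lambda\le1$ and $n\lambda\to\infty$. The number of pixels is arbitrary and may exceed $e^n$.

## 4. Discussion

The accuracy of cQC-SIS is determined by the sample means of the covariates. Under our conditions, censoring and the Kaplan–Meier step affect only constants. In polynomial dimension, joint use of sub-Gaussian covariates cannot improve the order of the signal level needed for (1). In higher dimension it can, but by at most a factor of order $\ell^2$.

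Several questions remain. The two ends of (3) differ by a factor of order $\log^2(e\ell)$, and we have not determined the exact order. The rule in Theorem 5 is tailored to one design and is not proposed for routine use. Finally, the lower bounds concern property (1) for the index $\omega_k$. They do not restrict methods that recover $\mathcal M$ under a specific regression model.

## Appendix: Proofs of the theorems

Let $U=F(T)$, which is uniform on $(0,1)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm. For a function $f$ of one observation, $P_nf$ is its sample mean, and $Pf$ is its expectation with $\hat F$ held fixed. We use four known facts.

(F1) For an absolute constant $D$ (Bitouzé, Laurent, and Massart 1999),
$$P\Big\{\sqrt n\sup_yP(C>y)|\hat F(y)-F(y)|>x\Big\}\le2.5e^{-2x^2+Dx}.$$
For an ordinary empirical distribution function, with no weight, the bound is $2e^{-2x^2}$ (Massart 1990).

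(F2) Partial sums of independent identically distributed vectors satisfy $P(\|S_j\|>10x)\le3P(\|S_m\|>x)$ for $j\le m$, in any norm (Montgomery-Smith 1993).

(F3) Put $w_A=E\max_{k\in A}|v_k^\top g|$. Let $\zeta$ be a centered vector such that each $u^\top\zeta$ has sub-Gaussian norm at most $|u|$. By Talagrand's comparison theorem (Vershynin 2018, Sections 8.5 and 8.6),
$$P\Big\{\max_{k\in A}|v_k^\top\zeta|>K(w_A+x)\Big\}\le2e^{-x^2}.$$
The same bound holds for $n^{-1/2}$ times a sum of $n$ independent such vectors.

(F4) Consider $N$ centered jointly Gaussian variables with variances at most $R^2$. Their maximum and their maximum absolute value have variance at most $R^2$ and mean at most $R\sqrt{2\log(2N)}$. If their pairwise $L^2$ distances exceed $r$, their expected maximum is at least $c_0r\sqrt{\log N}$ for an absolute $c_0>0$ (Boucheron, Lugosi, and Massart 2013).

Let $\Psi$ be the class of functions $f(y,d)\in[-1,1]$, $d=0,1$, that are nondecreasing in $y$. Since $\psi_\tau(u,0)=(1-\tau)u/(1-u)$ for $u\le\tau$, every $\hat\phi_\tau$ belongs to $\Psi$.

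**Lemma 1.** *Let $W$ be a centered vector, jointly distributed with $(Y,\delta)$ in any way. Let $\|z\|=\sup_{u\in\mathcal U}|u^\top z|$ be a norm with $E(u^\top W)^2\le1$ for all $u\in\mathcal U$. For $x\ge n^{-1/2}$,*
$$P\Big\{\sup_{f\in\Psi}\|(P_n-P)(fW)\|>480x\Big\}\le96P(\|\bar W\|>x).$$
*Moreover, $P\{\sup_{f\in\Psi}|(P_n-P)f|>6x\}\le4e^{-2nx^2}$.*

*Proof.* Let $\Delta_d=\sup_J\|(P_n-P)\{WI(Y\in J,\delta=d)\}\|$, where $J$ ranges over upper half-lines, including $\mathbb R$. Since $f=-1+\int_{-1}^1I(f>s)\,ds$, the supremum over $\Psi$ is at most $3(\Delta_0+\Delta_1)$. The same bound with $W$ replaced by 1, together with (F1), proves the second claim.

Let $\varepsilon_i$ be independent random signs. The variances are at most one and $nx^2\ge1$, so symmetrization for probabilities (van der Vaart and Wellner 1996, Lemma 2.3.7) gives
$$P(\Delta_d>80x)\le4P\Big\{\sup_J\Big\|\sum_i\varepsilon_iW_iI(Y_i\in J,\delta_i=d)\Big\|>20nx\Big\}.$$
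Given the data, list the subjects with $\delta_i=d$ first, in decreasing order of $Y_i$. Each sum on the right is then a partial sum. By Lévy's inequality, the right side is at most $8P(\|\sum_{i\le n}\varepsilon_iW_i\|>20nx)$. Given the signs, this last sum is a difference of two sums of at most $n$ independent copies of $W$. Hence (F2) gives $P(\Delta_d>80x)\le48P(\|\bar W\|>x)$. Summing over $d$ finishes the proof. ∎

**Lemma 2.** *Assume (C1) and (C2), and put $h=\sup_{y\le Q_{b+\eta}}|\hat F(y)-F(y)|$. For $n^{-1/2}\le x\le1/K$, with probability at least $1-Ke^{-nx^2}$,*
$$h\le\eta,\qquad\inf_{\eta\le\tau\le b}\hat\sigma_\tau\ge\eta^2/2,\qquad\max_k\|P(\hat\phi X_k)/\hat\sigma-\rho_k\|_\nu\le Kx.$$

*Proof.* By (F1) and Lemma 1, with the stated probability we have $h\le x/\eta\le\eta$ and $\sup_\Psi|(P_n-P)f|\le6x$. We work on this event, with $\tau\in[\eta,b]$.

If $Y>Q_{b+\eta}$, then $\hat\phi_\tau=\phi_\tau=\tau$. The function $\psi_\tau(\cdot,0)$ is $1/\eta$-Lipschitz, and $F(Y)=U$ when $\delta=1$. Therefore
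$$|\hat\phi_\tau-\phi_\tau|\le h/\eta+I(|U-\tau|\le h).\tag{4}$$
By the Cauchy–Schwarz inequality and (C2),
$$\int\big[P\{|X_k|I(|U-\tau|\le h)\}\big]^2d\nu(\tau)\le2h\,P\{X_k^2\,\nu([U-h,U+h])\}\le\frac{2h(2h+1/n)}{\eta}.$$
Thus $\|P\{(\hat\phi-\phi)X_k\}\|_\nu\le Kx$ for all $k$.

The function $\hat\phi_\tau^2$ is a difference of two members of $\Psi$, and (4) gives $P|\hat\phi_\tau-\phi_\tau|\le Kx$. Hence $|\hat\sigma^2_\tau-\sigma_\tau^2|\le Kx$. By (C1), $\phi_\tau$ takes each of the values $\tau-1$ and $\tau$ with probability at least $\eta^2$, so $\sigma_\tau\ge\eta^2$. For small $x$ we get $\hat\sigma_\tau\ge\eta^2/2$ and $|\sigma_\tau/\hat\sigma_\tau-1|\le Kx$. The last claim follows from $|\rho_k|\le1$ and
$$P(\hat\phi X_k)/\hat\sigma-\rho_k=P\{(\hat\phi-\phi)X_k\}/\hat\sigma+\rho_k(\sigma/\hat\sigma-1).\qquad∎$$

**Proof of Theorem 1.** Let $n^{-1/2}\le x\le1/K$ and write
$$\hat\rho_k-\rho_k=(P_n-P)(\hat\phi X_k)/\hat\sigma+\{P(\hat\phi X_k)/\hat\sigma-\rho_k\}.$$
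Apply Lemma 2, and Lemma 1 with $W=X$ and the maximum norm. Outside an event of probability $96P(\|\bar X\|_\infty>x)+Ke^{-nx^2}$, we obtain
$$\max_k|\hat\omega_k^{1/2}-\omega_k^{1/2}|\le\max_k\|\hat\rho_k-\rho_k\|_\nu\le Kx.$$
Taking $x$ to be a small multiple of $t$ proves (2). If this $x$ is below $n^{-1/2}$, the right side of (2) exceeds one for large $K$.

Now suppose that all errors are at most $\sqrt\lambda/5$. Then $\omega_k\ge\lambda$ implies $\hat\omega_k\ge0.64\lambda$. Also, $\hat\omega_k\ge\lambda/2$ implies $\omega_k^{1/2}\ge(2^{-1/2}-0.2)\sqrt\lambda>\sqrt\lambda/2$. This is (1). ∎

**Proof of Theorem 2.** Let $m$ be the number of $Y_i$ exceeding $Q_{b+\eta}$, so that $Em\ge\eta^2n$. For $n\ge K$, with probability at least $1/2$, we have $m\ge\eta^2n/2$ and the first two conclusions of Lemma 2 hold. Condition on responses with these properties.

We have $\hat\omega_k^{1/2}\ge|\int\hat\rho_k\,d\nu|=|n^{-1}\sum_i\alpha_iX_{ik}|$, where $\alpha_i=\int\hat\phi_{\tau i}/\hat\sigma_\tau\,d\nu$. The $m$ subjects above share the weight $\alpha=\int\tau/\hat\sigma_\tau\,d\nu\ge\eta$. So the weighted sum of the covariate vectors is $\alpha S_m+R$, where $S_m$ is a sum of $m$ independent copies of $X$ and $R$ is independent of $S_m$. With $S_m'$ a further independent copy of $S_m$,
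$$P(\|\alpha S_m+R\|_\infty>nt)\ge\tfrac12P(\|S_m-S'_m\|_\infty>2nt/\eta)\ge\tfrac14P(\|S_m\|_\infty>3nt/\eta).$$
The first step is the triangle inequality. For the second, take the coordinate in which $|S_m|$ is largest. By Chebyshev's inequality, that coordinate of $S_m'$ has absolute value at most $\sqrt{2n}\le nt/\eta$ with probability at least $1/2$.

Finally, split $n$ observations into $j_0=\lceil2/\eta^2\rceil$ blocks of size at most $m$. By (F2), $P(n\|\bar X\|_\infty>10j_0y)\le3j_0P(\|S_m\|_\infty>y)$. Take $y=3nt/\eta$. ∎

**Proof of Theorem 3.** By (C3) and (F3), $P\{\sqrt n\|\bar X\|_\infty>K(w+x)\}\le2e^{-x^2}$. Theorem 1 thus provides a constant $K_1$ such that (1) fails with probability at most $K_1e^{-n\lambda/K_1}$ when $n\lambda\ge K_1w^2$. Since $w^2\ge2/\pi$, enlarging the constant gives (a).

We prove (b) in five steps. Any randomization is counted as part of the data.

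*Step 1: a submodel.* Take a smooth function $\chi$ with $|\chi|\le1/4$, $|\chi'|\le1$ and $\chi(z)=z$ for $|z|\le1/8$. Put $f_\theta=\chi(\theta^\top Z)-E\chi(\theta^\top Z)$. Under $P_\theta$, let $U$ given $Z$ have density
$$q_\theta(u\mid Z)=1+(2u-1)f_\theta\in[1/2,3/2],\qquad0<u<1,$$
let $T=Q_U$, and let $C$ be independent of $(Z,U)$. Since $Ef_\theta=0$, we have $P_\theta\in\mathcal P$. The Kullback–Leibler divergence satisfies
$$\mathrm{KL}(P_\theta\|P_0)\le E_0(q_\theta-1)^2\le|\theta|^2.\tag{5}$$

Given $C$, the score $\phi_\tau$ is nondecreasing in $U$. Indeed, it equals $\tau-I(U<\tau)$ if $F(C)\ge\tau$, and otherwise it jumps from $\tau-1$ to a nonnegative constant. Nondecreasing functions of $U$ are nonnegatively correlated. Hence, for any nondecreasing $H$ with $EH(U)=0$,
$$E\{H(U)\phi_\tau\}\ge\eta E\{H(U)I(U\ge\tau)\},\qquad\eta\le\tau\le b.\tag{6}$$

Let $m_k(\theta)=E(X_kf_\theta)$. Then $E_\theta(X_k\phi_\tau)=m_k(\theta)E\{(2U-1)\phi_\tau\}$, and $\sigma_\tau\le1$ does not depend on $\theta$. By (6), under $P_\theta$ we have $\omega_k^{1/2}=\beta|m_k(\theta)|$, where $\beta\ge\eta^3$ does not depend on $k$ or $\theta$. The Cauchy–Schwarz inequality and (C3) give
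$$|m_k(\theta)-v_k^\top\theta|\le2\big[E\{(\theta^\top Z)^2I(|\theta^\top Z|>1/8)\}\big]^{1/2}\le K|\theta|e^{-1/(K|\theta|^2)}.\tag{7}$$

If $\lambda\le1/(Kn)$, take $\theta=2\sqrt\lambda\,v_1/\beta$. By (7), $\omega_1\ge\lambda$ under $P_\theta$, while $\omega_1=0$ under $P_0$. By (5) and Pinsker's inequality, the two laws of the sample have total variation distance below $0.8$. So no rule succeeds at a level $\lambda\le1/(Kn)$.

*Step 2: a reduction.* Let $A$ be a set of indices, $a\ge20$ a number and $\zeta$ a random vector such that
$$E|\zeta|^2\le\frac{2n}{\log n},\qquad P\Big(\max_{k\in A}|v_k^\top\zeta|\ge a/2\Big)\ge0.9.\tag{8}$$
Suppose that a rule succeeds at a level $\lambda\le(0.4\beta\epsilon a)^2/n$, where $\epsilon$ is a small constant. Put $s=\sqrt\lambda/(0.4\beta a)\le\epsilon/\sqrt n$, and draw the data from $P_{s\zeta}$. Let $\hat k$ be the smallest element of $\hat{\mathcal M}\cap A$, or of $A$ if the intersection is empty. We claim that
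$$E|v_{\hat k}^\top\zeta|>a/10.\tag{9}$$

With probability at least $0.9$, $|\zeta|^2\le20n/\log n$. The bound (7) is then at most $Ks\sqrt{20n}\,n^{-1/(20K\epsilon^2)}$, which is at most $s\le sa/20$ for small $\epsilon$. With probability at least $0.7$, this event, the event in (8) and property (1) all hold. In that case some $k\in A$ has $|m_k|\ge0.45sa$, so $\omega_k\ge\lambda$ and $\hat{\mathcal M}\cap A$ is nonempty. Then $\omega_{\hat k}\ge\lambda/4$ gives $|m_{\hat k}|\ge0.2sa$, whence $|v_{\hat k}^\top\zeta|\ge0.15a$. This proves (9).

Contradicting (9) for a triple satisfying (8) therefore excludes all levels $\lambda\le a^2/(Kn)$.

*Step 3: if $|A|\le n/\log n$, no rule succeeds at a level $\lambda\le w_A^2/(Kn)$.* By Step 1 we may assume $w_A\ge40$. Let $a=w_A$, and let $\zeta$ be standard normal on the span of $\{v_k:k\in A\}$. Then (8) holds by (F4) and Chebyshev's inequality.

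We integrate by parts, as in the proof of the van Trees inequality (Gill and Levit 1995). Let $\dot L=\sum_i\nabla_\theta\log q_\theta(U_i\mid Z_i)$ at $\theta=s\zeta$, and put $z=v_{\hat k}^\top\zeta$. For fixed data, Gaussian integration by parts in the direction $v_{\hat k}$ applies to $\tanh(z)\prod_iq_{s\zeta}(U_i\mid Z_i)$. Integrating the result over the data gives
$$E(z\tanh z)=E\tanh'(z)+sE\{\tanh(z)\,v_{\hat k}^\top\dot L\}\le1+sE\max_{k\in A}|v_k^\top\dot L|.$$
Given $\zeta$, the summands of $\dot L$ are independent and centered, and $|u^\top\nabla_\theta\log q_\theta|\le2(|u^\top Z|+|u|)$. By (F3), the last expectation is at most $K\sqrt n\,w_A$. Since $|z|\le1+z\tanh z$, we get $E|z|\le2+K\epsilon w_A\le a/10$ for small $\epsilon$. This contradicts (9).

*Step 4: no rule succeeds at a level $\lambda\le\underline w^2/(Kn)$.* By Step 1 we may assume that $\underline w$ exceeds a large constant. Choose $r<2$ with $r\sqrt{\log N(r)}\ge\underline w/2$. Then
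$$\log N(4r)\le\underline w^2/(16r^2)\le\tfrac14\log N(r).$$
A largest $4r$-separated set is a $4r$-net. By the pigeonhole principle, there are a unit vector $v_0$ and an $r$-separated family $\{v_k:k\in A\}$ within distance $4r$ of $v_0$, with $\Lambda:=\log|A|\ge\frac34\log N(r)$. In particular, $r\sqrt\Lambda\ge\underline w/3$ and $\sqrt\Lambda\ge\underline w/6$.

Let $u_k$ be the projection of $v_k-v_0$ on the orthogonal complement of $v_0$, so that $|u_k|\le4r$. Let $J$ be the first maximizer of $u_k^\top g$ over $A$, and put
$$\zeta=E(g\mid J),\qquad a=E\max_{k\in A}u_k^\top g.$$
(A different link between Gaussian suprema and Bayes risks is developed by Zadik 2026.) By (F4),
$$a\ge c_0r\sqrt\Lambda-4r\ge c_0r\sqrt\Lambda/2\ge\max(20,\,28r,\,c_0\underline w/6).$$

We verify (8). As $v_0^\top g$ is independent of $J$, we have $v_k^\top\zeta=u_k^\top\zeta$ for $k\in A$. So $v_J^\top\zeta=E(\max_Au_k^\top g\mid J)$ has mean $a$ and variance at most $16r^2$, and Chebyshev's inequality gives the second part of (8). For $\mu_j=E(g\mid J=j)$, Jensen's inequality gives
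$$e^{|\mu_j|^2}\le E(e^{\mu_j^\top g}\mid J=j)\le e^{|\mu_j|^2/2}/P(J=j).$$
Thus $E|\zeta|^2$ is at most twice the entropy of $J$, and $E|\zeta|^2\le2\Lambda\le2\log p\le2n/\log n$.

We now use the selection bias argument of Russo and Zou (2016). Compare the joint law of $\zeta$ and the data with the law under which the data come from $P_0$, independently of $\zeta$. By (5), the divergence is at most $ns^2E|\zeta|^2\le2\epsilon^2\Lambda$. Under the second law, Jensen's inequality bounds the mean of $\exp(t|u_{\hat k}^\top\zeta|)$ by $2e^{8r^2t^2}$. The variational formula for the divergence gives
$$tE|v_{\hat k}^\top\zeta|\le2\epsilon^2\Lambda+\log2+8r^2t^2,\qquad t>0.$$
Optimizing over $t$ yields $E|v_{\hat k}^\top\zeta|\le8r\sqrt{\epsilon^2\Lambda+1}$. This is at most $a/10$ for small $\epsilon$ and large $\Lambda$, which contradicts (9).

*Step 5: chaining.* If $\underline w=0$, then $w\le1$ and Step 1 suffices. Otherwise put $\Lambda_0=\log(n/\log n)\ge\max(1,\frac12\log n)$ and $r_j=\underline w(2^j\Lambda_0)^{-1/2}$. Let $A_j$ index a largest $r_j$-separated set. It is an $r_j$-net, and $\log|A_j|\le2^j\Lambda_0$. Let $j_1$ be the least $j\ge0$ with $2^j\Lambda_0\ge\log p$, so that $j_1+1\le K\ell$. With $\pi_j$ a nearest point map to the $j$th net,
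$$v_k=\pi_0v_k+\sum_{j=1}^{j_1}(\pi_jv_k-\pi_{j-1}v_k)+(v_k-\pi_{j_1}v_k).$$
The $j$th difference has length at most $3r_j$ and takes at most $\exp(2^{j+1}\Lambda_0)$ values. The last term has length at most $r_{j_1}$ and takes at most $p$ values. By (F4), each contributes at most $K\underline w$ to $w$. Hence $w\le w_{A_0}+K\ell\underline w$. Since $|A_0|\le n/\log n$, Steps 1, 3 and 4 prove (b). ∎

**Proof of Theorem 4.** Suppose that a marginal rule succeeds at a level $\lambda\le w^2/(Kn)$. Put $V=\Phi^{-1}(U)$, where $\Phi$ is the standard normal distribution function. Let $P_{k,r}\in\mathcal P$ be the law under which $V=rX_k+\sqrt{1-r^2}\,\varepsilon$, with $\varepsilon$ an independent standard normal variable. Then $E(X_k\mid V)=rV$, and (6) with $H=\Phi^{-1}$ gives $\omega_k\ge r^2/K_1$ for a constant $K_1$. Hence, for large $K$,
$$P_{k,r}(k\notin\hat{\mathcal M})\le0.1\quad\text{when }w/(4\sqrt n)\le|r|<1.\tag{10}$$

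Now work under the law $P_0$ in which $X$ and $T$ are independent. Let $\mathbf X$ be the $n\times p$ covariate matrix, $\mathbf V=(V_1,\ldots,V_n)^\top$ and $\mathbf e=\mathbf V/|\mathbf V|$. Put
$$G=\tfrac12\mathbf X^\top\mathbf e+\tfrac{\sqrt3}2G',$$
where $G'\sim N(0,\Sigma)$ is independent of everything else. Then $G\sim N(0,\Sigma)$ is independent of the survival and censoring times. Let $J$ be the first maximizer of $|G_k|$, and put $\mu=G_J/2$. By (F4), $w/4\le|\mu|\le w$ with probability at least $1-4/w^2>0.9$. Condition on such a value of $G$, and set $r=\mu/\sqrt n$.

Given $\mathbf V$, column $J$ of $\mathbf X$ now has law $N(\mu\mathbf e,I_n-\mathbf e\mathbf e^\top/4)$. Its density is at most $2/\sqrt3$ times that of $N(\mu\mathbf e,I_n)$. Under $P_{J,r}$, the same column has conditional law $N(r\mathbf V,(1-r^2)I_n)$. The mean divergence of this law from $N(\mu\mathbf e,I_n)$ is
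$$\tfrac12r^2E(|\mathbf V|-\sqrt n)^2+\tfrac n2\{-r^2-\log(1-r^2)\}\le r^2+\tfrac12nr^4\le\frac{w^4}n\le\frac1{256}.$$
By Pinsker's inequality, the corresponding total variation distance is below $0.1$.

The decision on $J$ uses only this column and the responses. So (10) gives $P_0(J\notin\hat{\mathcal M}\mid G)\le0.4/\sqrt3<0.24$. It follows that $P_0(\hat{\mathcal M}=\emptyset)\le0.34$, whereas success requires this probability to be at least $0.9$. ∎

**Proof of Theorem 5.** The assumptions force $n$ to be large.

*The design.* Let $L$ be the largest integer with $4L^{4L}\le\log p/\log n$. Then $2\le L\le\log n$ and $L\ge\ell/(K\log\ell)$. Put $D_0=\lceil\log n\rceil$ and $D_s=L^{4s}D_0$. Index the covariates by $k=(k_1,\ldots,k_L)$, where $k_s\in\{-1,1\}^{D_s}$. There are at most $e^{2D_L}\le p$ indices, and we repeat a covariate to reach exactly $p$.

Call $k[s]=(k_1,\ldots,k_{s-1})$ a node of level $s$, for $1\le s\le L$. There are at most $e^{2D_{s-1}}$ such nodes. Attach an independent vector $Z_a\sim N(0,I_{D_s})$ to each node $a$ of level $s$, and define
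$$X_k=\gamma\sum_{s=1}^LD_s^{-1}k_s^\top Z_{k[s]},\qquad\gamma^{-2}=\sum_{s=1}^LD_s^{-1}.$$
Then $\mathrm{Var}(X_k)=1$ and $D_1/2\le\gamma^2\le D_1$. Choosing $k_s=\mathrm{sign}(Z_{k[s]})$ successively shows that $w\ge\gamma L\sqrt{2/\pi}$. Applying (F4) at each level shows that $w\le K\gamma L\le K(\log n)^{7/2}$. So $7\le w\le n^{1/4}/4$.

Every $Z_a$ is a known linear function of $X$. Changing one entry of $k_L$ recovers a coordinate of level $L$. After subtracting the terms of level $L$, one continues with level $L-1$, and so on.

*Preliminary estimates.* Take three disjoint subsamples of size $\lfloor n/3\rfloor$. Compute $\hat F$ and $\hat\sigma$ from the first, and put $\xi_\tau=\hat\phi_\tau/\hat\sigma_\tau$ (zero if $\hat\sigma_\tau=0$). By Lemma 2, with probability at least $0.95$,
$$|\xi_\tau|\le1/\hat\sigma_\tau\le B:=2/\eta^2,\qquad\max_k\|P(X_k\xi)-\rho_k\|_\nu\le K/\sqrt n.\tag{11}$$
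Condition on such a first subsample.

Let $\Theta_a(\tau)=P(Z_a\xi_\tau)$. Let $\Theta'_a=\Theta_a+\Delta_a'$ and $\Theta''_a=\Theta_a+\Delta_a''$ be its empirical versions from the other two subsamples. We use the norm and inner product of $L^2(\nu;\mathbb R^{D_s})$. By Bessel's inequality, $\sum_a\|\Theta_a\|^2\le B^2$. So the fixed set $\mathcal B=\{a:\|\Theta_a\|^2\ge1/n\}$ has at most $B^2n$ members.

With probability at least $0.95$, the following hold for all $s$, all nodes $a$ of level $s$ and all $k$:

(i) $\|\Delta'_a\|\le K\sqrt{D_s/n}$;

(ii) $|\langle\Delta_a',\Theta_a\rangle|\le K\|\Theta_a\|\sqrt{D_{s-1}/n}$ and $|\langle\Delta_a'',\Theta'_a\rangle|\le K\|\Theta'_a\|\sqrt{D_{s-1}/n}$;

(iii) $\|k_s^\top\Delta'_{k[s]}\|_\nu\le K\sqrt{D_sD_0/n}$ whenever $k[s']\in\mathcal B$ for some $s'>s$.

For (i), Lemma 1 with $W=Z_a$ and the Euclidean norm gives failure probability at most $96e^{-10D_s}$ per node. For (ii), if $\Gamma$ is fixed, then $|\int\xi_\tau Z_a^\top\Gamma(\tau)d\nu|\le B\int|Z_a^\top\Gamma(\tau)|d\nu$, which has sub-Gaussian norm at most $K\|\Gamma\|$. Apply the sub-Gaussian Hoeffding inequality with $\Gamma=\Theta_a$, and conditionally with $\Gamma=\Theta_a'$. The failure probability is at most $4e^{-10D_{s-1}}$ per node. For (iii), the node $k[s']$ determines both $k[s]$ and $k_s$, so there are at most $B^2nL$ distinct inequalities. By Lemma 1 with $W=k_s^\top Z_{k[s]}/\sqrt{D_s}$, each fails with probability at most $96n^{-10}$. The total failure probability is at most $KLn^{-8}<0.05$.

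*The rule.* We threshold whole blocks, in the spirit of Cai (1999), using $R_a=\langle\Theta'_a,\Theta_a''\rangle$. We have $R_a-\|\Theta_a\|^2=\langle\Delta_a',\Theta_a\rangle+\langle\Delta_a'',\Theta_a'\rangle$. So (i) and (ii) give, for a constant $K_2\ge1$,
$$\big|R_a-\|\Theta_a\|^2\big|\le\tfrac12\|\Theta_a\|^2+t_s,\qquad t_s=\frac{K_2\sqrt{D_{s-1}D_s}}n=\frac{K_2D_s}{nL^2}.$$
Keep a node $a$ of level $s$ if $R_a>3t_s$. Kept nodes satisfy $\|\Theta_a\|^2\ge t_s$ and so lie in $\mathcal B$. All other nodes satisfy $\|\Theta_a\|^2\le8t_s$. Estimate $P(X_k\xi)=\gamma\sum_sD_s^{-1}k_s^\top\Theta_{k[s]}$ by
$$\tilde\rho_k=\gamma\sum_{s=1}^LD_s^{-1}k_s^\top\Theta'_{k[s]}\,I(k[s]\text{ is kept}).$$

Fix $k$ and bound the error in $\|\cdot\|_\nu$ level by level.

- Each of the at most $L$ discarded nodes contributes at most $\gamma\sqrt{8t_s/D_s}\le K\gamma/(L\sqrt n)$.
- The kept node of largest level, if there is one, contributes at most $K\gamma/\sqrt n$, by (i).
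- Any other kept node, of level $s$, contributes at most $K\gamma L^{-2s}/\sqrt n$, by (iii).

Summing these bounds and using (11), we obtain, with probability at least $0.9$,
$$\max_k\|\tilde\rho_k-\rho_k\|_\nu\le\frac{K\gamma}{\sqrt n}\le\frac{Kw}{L\sqrt n}.$$
As at the end of the proof of Theorem 1, the set $\{k:\|\tilde\rho_k\|_\nu^2\ge\lambda/2\}$ then satisfies (1) whenever $\lambda\ge Kw^2/(nL^2)$. Since $L\ge\ell/(K\log\ell)$, the theorem follows. ∎
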